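\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\vertk}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\fsk}{\stackrel{\mathrm{a.s.}}{\longrightarrow}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\CS}{\mathrm{CS}}
\DeclareMathOperator{\tr}{tr}

\title{A short derivation of the limit null distribution of the double estimation test of multivariate normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D\"orr, Ebner and Henze test for multivariate normality by applying the harmonic oscillator to the empirical characteristic function of the scaled residuals. We give a short and complete proof of their theorem on the limit null distribution, including the explicit covariance kernel. Since the first two empirical moments of the scaled residuals are fixed, the summands of the underlying process can be made orthogonal to all quadratic polynomials without changing the process. Estimation of the parameters then has no first-order effect, no linear representation of the estimators is required, and the kernel follows from Pythagoras' theorem. The same device yields the limit normal distribution under fixed alternatives with a finite fourth moment.
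\end{abstract}

\section{Introduction}\label{secintro}
Many affine invariant tests for multivariate normality are based on the squared $L^2$-norm of a process built from empirically standardized data, see the survey \cite{EH:2020}. To find the limit null distribution of such a statistic, one has to control the effect of the standardization and to calculate the resulting covariance kernel. The purpose of this note is to simplify both tasks for the test of D\"orr, Ebner and Henze \cite{DEH:double}.

Fix $d\ge 1$, and let $X,X_1,X_2,\ldots$ be independent and identically distributed (i.i.d.) random column vectors in $\R^d$ with a Lebesgue density. The hypothesis $H_0$ is that $X$ has a normal law $\mathrm{N}_d(\mu,\Sigma)$ for some $\mu\in\R^d$ and some positive definite $\Sigma$. Put
\[
\overline X_n=\frac1n\sum_{j=1}^nX_j,\qquad
\widehat\Sigma_n=\frac1n\sum_{j=1}^n(X_j-\overline X_n)(X_j-\overline X_n)^\top,\qquad
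Y_{n,j}=\widehat\Sigma_n^{-1/2}(X_j-\overline X_n).
\]
We take $n\ge d+1$, so that $\widehat\Sigma_n$ is almost surely invertible (see \cite{EP:1973}), and all matrix roots are symmetric and positive definite. Let $\psi_n(t)=n^{-1}\sum_{j=1}^n\exp(\ii t^\top Y_{n,j})$ be the empirical characteristic function of the \emph{scaled residuals} $Y_{n,j}$. With $\Delta$ the Laplace operator, the standard normal characteristic function $\psi(t)=\exp(-\|t\|^2/2)$ satisfies $\Delta\psi(t)=(\|t\|^2-d)\psi(t)$. Accordingly, the test of \cite{DEH:double} rejects $H_0$ if
\[
U_{n,a}=n\int\big|\Delta\psi_n(t)-(\|t\|^2-d)\psi_n(t)\big|^2w_a(t)\,\dd t,\qquad w_a(t)=\exp(-a\|t\|^2),
\]
is large. Here, $a>0$ is fixed, and integrals extend over $\R^d$. Write $\CS^\pm(\xi)=\cos\xi\pm\sin\xi$ and
\begin{equation}\label{defg}
g(x,t)=\big(\|x\|^2+\|t\|^2-d\big)\CS^+(t^\top x),\qquad S_n(t)=\frac1{\sqrt n}\sum_{j=1}^ng(Y_{n,j},t).
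\end{equation}
Then $S_n(t)$ is the sum of the real and the imaginary part of $\sqrt n\{(\|t\|^2-d)\psi_n(t)-\Delta\psi_n(t)\}$. The former is even in $t$ and the latter is odd, whence
\begin{equation}\label{norm}
U_{n,a}=\|S_n\|_\HH^2,
\end{equation}
where $\HH$ is the real separable Hilbert space $L^2(\R^d,w_a(t)\,\dd t)$.

The main theorem of \cite{DEH:double} (Theorem 3.1 there and below) states that, under $H_0$, $S_n$ converges in distribution to a Gaussian element of $\HH$ with an explicit kernel. Its proof is sketched by analogy with Proposition 3.2 of \cite{DEH:osc} and follows the scheme described in Section 2 of \cite{EH:2020}. One expands the summands in the differences $Y_{n,j}-X_j$, bounds the error terms by Proposition A.1 of \cite{DEH:osc}, evaluates the linear terms, and inserts the linearization of $\widehat\Sigma_n^{-1/2}$ from \cite{HW:1997}. The kernel then requires a further calculation, which is omitted in \cite{DEH:double}. General theorems on statistics with estimated parameters, such as those of \cite{DWR:1987}, also start from a linear representation of the estimator, and they leave that calculation to be done.

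We instead subtract a quadratic polynomial from $g$ \emph{before} expanding. This leaves $S_n$ unchanged and makes the linear terms vanish in the limit, so that all we need to know about the estimators asymptotically is their $\sqrt n$-consistency. The orthogonality that removes the linear terms also removes the mixed terms from the covariance. What remains is one application of Taylor's formula and a few lines of algebra with quadratic polynomials.

The underlying principle is not new. Orthogonalization against the scores of nuisance parameters goes back to Neyman \cite{N:1959}, and Khmaladze \cite{K:1979} described the effect of estimation on the empirical process as a projection. Bontemps and Meddahi \cite{BM:2005} exploited the insensitivity of Hermite polynomials of degree at least three to standardization, and Bontemps \cite{B:2019} made general moment conditions insensitive to estimation by a linear correction; our subtraction is a correction of this type. For $d=1$ and finitely many functions, a projection formula for sums over scaled residuals is Lemma 3 of \cite{GPT:2026}, and the projection that removes quadratic polynomials appears in Theorem 3.3 of \cite{EEHOR:2026} on the spectrum of the BHEP test. The functions $h$ and $h^*$ below are those of \cite{DEH:double}. Our contribution is the short route to the limit theorems and to the kernel.

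Section \ref{secres} collects what is needed about the scaled residuals, and Section \ref{secnull} proves the main theorem. Section \ref{secalt}, which is not needed for that proof, carries the argument over to fixed alternatives. Section \ref{secconcl} contains some final remarks.

\section{Sums over the scaled residuals}\label{secres}
We use the strong law of large numbers and the central limit theorem for i.i.d.\ random elements $\xi_1,\xi_2,\ldots$ of $\HH$, see Chapter 2 of \cite{B:2000}. The first says that $n^{-1}\sum_{j=1}^n\xi_j\fsk\E\xi_1$ if $\E\|\xi_1\|_\HH<\infty$. The second says that, if $\E\xi_1=0$ and $\E\|\xi_1\|^2_\HH<\infty$, then $n^{-1/2}\sum_{j=1}^n\xi_j$ converges in distribution to a centered Gaussian element of $\HH$ with covariance kernel $\E[\xi_1(s)\xi_1(t)]$.

In this section, let $\E\|X\|^4<\infty$, and let $\mu$ and $\Sigma$ be the mean and the covariance matrix of $X$. Put $Z=\Sigma^{-1/2}(X-\mu)$ and $Z_j=\Sigma^{-1/2}(X_j-\mu)$. By construction, $\sum_jY_{n,j}=0$ and $n^{-1}\sum_jY_{n,j}Y_{n,j}^\top=\Id$, the identity matrix. If we call each polynomial of degree at most two \emph{quadratic}, this means that
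\begin{equation}\label{exact}
\frac1n\sum_{j=1}^nq(Y_{n,j})=\E q(Z)\qquad\text{for every quadratic polynomial } q.
\end{equation}
Moreover,
\[
Y_{n,j}=Z_j+b_n+B_nZ_j,\qquad b_n=\widehat\Sigma_n^{-1/2}(\mu-\overline X_n),\quad B_n=\widehat\Sigma_n^{-1/2}\Sigma^{1/2}-\Id.
\]
The multivariate central limit theorem shows that $\overline X_n-\mu$ and $\widehat\Sigma_n-\Sigma$ are $O_\PP(n^{-1/2})$. Since $A\mapsto A^{-1/2}$ is differentiable on the positive definite matrices, it follows that
\begin{equation}\label{rate}
\varepsilon_n:=\|b_n\|+\|B_n\|=O_\PP(n^{-1/2}),
\end{equation}
where $\|B_n\|$ is the operator norm.

We call $f:\R^d\times\R^d\to\R$ \emph{regular} if $f(x,t)$ and its partial derivatives of first and second order in $x$ are continuous in $(x,t)$ and bounded in modulus by a constant multiple of $(1+\|x\|^2)(1+\|t\|^4)$. By the product rule, the function $g$ in \eqref{defg} is regular. For regular $f$, let
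\[
m_f(t)=\E\big[\nabla_xf(Z,t)\big],\qquad M_f(t)=\E\big[Z\,\nabla_xf(Z,t)^\top\big].
\]

\begin{lemma}\label{lemtaylor}
If $f$ is regular, then, with a remainder that is $o_\PP(1)$ in the norm of $\HH$,
\[
\frac1{\sqrt n}\sum_{j=1}^n\big\{f(Y_{n,j},\cdot)-f(Z_j,\cdot)\big\}=\sqrt n\,\big\{b_n^\top m_f+\tr(B_nM_f)\big\}+o_\PP(1).
\]
\end{lemma}

\begin{proof}
We have $\|Y_{n,j}-Z_j\|\le\varepsilon_n(1+\|Z_j\|)$. On the event $\{\varepsilon_n\le1\}$, whose probability tends to one, Taylor's formula thus gives
\[
f(Y_{n,j},t)-f(Z_j,t)=b_n^\top\nabla_xf(Z_j,t)+\tr\big(B_nZ_j\nabla_xf(Z_j,t)^\top\big)+R_{n,j}(t),
\]
where $|R_{n,j}(t)|\le C\varepsilon_n^2(1+\|Z_j\|^4)(1+\|t\|^4)$ for some constant $C$. Since $\HH$ contains all polynomials and $\E\|Z\|^4<\infty$, \eqref{rate} yields $n^{-1/2}\sum_j\|R_{n,j}\|_\HH=O_\PP(n^{-1/2})$. By the strong law in $\HH$, the averages of $\nabla_xf(Z_j,\cdot)$ and of $Z_j\nabla_xf(Z_j,\cdot)^\top$ converge entrywise to $m_f$ and $M_f$. As $\sqrt n\,b_n$ and $\sqrt n\,B_n$ are $O_\PP(1)$, the assertion follows.
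\end{proof}

\section{The limit null distribution of $U_{n,a}$}\label{secnull}
We now suppose that $H_0$ holds, so that $Z$ has the law $\mathrm{N}_d(0,\Id)$. The following result is Theorem 3.1 of \cite{DEH:double}.

\begin{theorem}\label{thmnull}
Let $X$ have any nondegenerate $d$-variate normal law. Then, as $n\to\infty$:
\begin{enumerate}
\item[a)] $S_n\vertk\mathcal S$ in $\HH$, where $\mathcal S$ is a centered Gaussian element with covariance kernel
\begin{align*}
K(s,t)={}&\psi(s-t)\big\{2d+\|s\|^2\|t\|^2-2s^\top t\,\|s-t\|^2-4\|s-t\|^2\big\}\\
&+2\psi(s)\psi(t)\big\{2\|s\|^2+2\|t\|^2-d-2s^\top t-4(s^\top t)^2\big\},\qquad s,t\in\R^d.
\end{align*}
\item[b)] $U_{n,a}\vertk\int\mathcal S^2(t)\,w_a(t)\,\dd t$.
\end{enumerate}
\end{theorem}

Two elementary identities suffice for the calculations. The first is
\begin{equation}\label{shift}
\E\big[P(Z)\exp(\ii v^\top Z)\big]=\psi(v)\,\E P(Z+\ii v),\qquad v\in\R^d,
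\end{equation}
for each polynomial $P$. Indeed, completing the square gives $\E[P(Z)\exp(u^\top Z)]=\exp(u^\top u/2)\,\E P(Z+u)$ for $u\in\R^d$, and both sides are entire functions of $u$. The second concerns $q_k(x)=c_k+\beta_k^\top x+x^\top A_kx$, $k=1,2$, with complex coefficients and $A_k=A_k^\top$:
\begin{equation}\label{quad}
\E\big[q_1(Z)q_2(Z)\big]=\E q_1(Z)\,\E q_2(Z)+\beta_1^\top\beta_2+2\tr(A_1A_2).
\end{equation}
It holds because the monomials $x_k$, $x_kx_l$ $(k<l)$ and $x_k^2$ are uncorrelated under $\mathrm{N}_d(0,\Id)$ and have variances $1$, $1$ and $2$, respectively.

\begin{proof}[Proof of Theorem \ref{thmnull}]
Put $h=g-p$, where
\[
p(x,t)=\psi(t)\big\{2\|t\|^2-d+2t^\top x+x^\top(\Id-2tt^\top)x\big\}.
\]
The function $h$ is regular, and $p(\cdot,t)$ is a quadratic polynomial with $\E p(Z,t)=0$.

\medskip\noindent\emph{Step 1: Orthogonality.} Let $W_v=\|Z\|^2-d+2\ii v^\top Z$. Then $\E W_v=0$, and the substitution of $Z+\ii v$ for $Z$ turns the polynomial $\|Z\|^2-d$ into $W_v-\|v\|^2$. Let $q(x)=c+\beta^\top x+x^\top Ax$ be real, with $A$ symmetric. The coefficient vector of the linear part of $x\mapsto q(x+\ii t)$ is $\beta+2\ii At$, so \eqref{shift} and \eqref{quad} give
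\begin{align*}
\E\big[(\|Z\|^2+\|t\|^2-d)\,q(Z)\exp(\ii t^\top Z)\big]&=\psi(t)\,\E\big[W_t\,q(Z+\ii t)\big]\\
&=\psi(t)\big\{2\ii t^\top\beta-4t^\top At+2\tr A\big\}.
\end{align*}
Adding the real and the imaginary part and using \eqref{quad} once more, we obtain
\[
\E\big[g(Z,t)q(Z)\big]=\psi(t)\big\{2t^\top\beta+2\tr\big((\Id-2tt^\top)A\big)\big\}=\E\big[p(Z,t)q(Z)\big].
\]
Thus $p(\cdot,t)$ is the orthogonal projection of $g(\cdot,t)$ onto the quadratic polynomials, that is,
\begin{equation}\label{orth}
\E\big[h(Z,t)q(Z)\big]=0\qquad\text{for every quadratic polynomial } q.
\end{equation}

\medskip\noindent\emph{Step 2: Convergence.} Integration by parts against the normal density and \eqref{orth} show that
\[
m_h(t)=\E\big[Z\,h(Z,t)\big]=0,\qquad M_h(t)=\E\big[(ZZ^\top-\Id)\,h(Z,t)\big]=0.
\]
Hence, by \eqref{exact} and then by Lemma \ref{lemtaylor},
\begin{equation}\label{key}
S_n=\frac1{\sqrt n}\sum_{j=1}^nh(Y_{n,j},\cdot)=\frac1{\sqrt n}\sum_{j=1}^nh(Z_j,\cdot)+o_\PP(1).
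\end{equation}
The $h(Z_j,\cdot)$ are i.i.d., centered by \eqref{orth}, and square integrable in $\HH$ by regularity. The central limit theorem and Slutsky's lemma give $S_n\vertk\mathcal S$, where $\mathcal S$ is centered Gaussian with kernel $\E[h(Z,s)h(Z,t)]$. Part b) follows from \eqref{norm} and the continuous mapping theorem.

\medskip\noindent\emph{Step 3: The kernel.} Since $g=h+p$, \eqref{orth} implies
\[
\E\big[h(Z,s)h(Z,t)\big]=\E\big[g(Z,s)g(Z,t)\big]-\E\big[p(Z,s)p(Z,t)\big].
\]
Put $v=s-t$. We have $\CS^+(s^\top Z)\CS^+(t^\top Z)=\cos(v^\top Z)+\sin((s+t)^\top Z)$, which differs from $\exp(\ii v^\top Z)$ by an odd function of $Z$. By symmetry of $Z$, \eqref{shift} and \eqref{quad},
\begin{align*}
\E\big[g(Z,s)g(Z,t)\big]&=\psi(v)\,\E\big[(W_v+\|s\|^2-\|v\|^2)(W_v+\|t\|^2-\|v\|^2)\big]\\
&=\psi(v)\big\{2d-4\|v\|^2+(\|s\|^2-\|v\|^2)(\|t\|^2-\|v\|^2)\big\}.
\end{align*}
As $\|s\|^2+\|t\|^2-\|v\|^2=2s^\top t$, this is the first line of $K(s,t)$. Finally, by \eqref{quad},
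\begin{align*}
\E\big[p(Z,s)p(Z,t)\big]&=\psi(s)\psi(t)\big\{4s^\top t+2\tr\big((\Id-2ss^\top)(\Id-2tt^\top)\big)\big\}\\
&=2\psi(s)\psi(t)\big\{2s^\top t+d-2\|s\|^2-2\|t\|^2+4(s^\top t)^2\big\},
\end{align*}
which is the negative of the second line.
\end{proof}

Notice that $B_n$ need not be symmetric in Step 2. The proof therefore covers each $\mu$ and $\Sigma$ directly. This is relevant to part a), since $S_n$, unlike its norm, is not affine invariant.

\section{Limits of $U_{n,a}$ under alternatives}\label{secalt}
As in Section 4 of \cite{DEH:double}, suppose now that $\E\|X\|^4<\infty$, $\E X=0$ and $\E[XX^\top]=\Id$. Then $Z_j=X_j$, and $B_n=\widehat\Sigma_n^{-1/2}-\Id$ is symmetric. Put $z(t)=\E g(X,t)$, $\Gamma_a=\|z\|^2_\HH$, and
\begin{equation}\label{hstar}
h^*(x,t)=g(x,t)-z(t)-x^\top m_g(t)-\tfrac12\big\{x^\top M_g(t)x-\tr M_g(t)\big\}.
\end{equation}
In terms of $\psi^\pm(t)=\E\,\CS^\pm(t^\top X)$ and the Hessian matrix $\mathrm{H}\psi^+$, differentiation under the expectation gives
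\begin{align*}
z(t)&=(\|t\|^2-d)\psi^+(t)-\Delta\psi^+(t),\\
m_g(t)&=\big\{(\|t\|^2-d)\psi^-(t)-\Delta\psi^-(t)\big\}t-2\nabla\psi^-(t),\\
M_g(t)&=\big\{(\|t\|^2-d)\nabla\psi^+(t)-\nabla\Delta\psi^+(t)\big\}t^\top-2\,\mathrm{H}\psi^+(t).
\end{align*}
Thus $z$ and $h^*$ agree with the functions so named in \cite{DEH:double}, and the next result comprises Theorems 4.1 and 4.4 of that paper.

\begin{theorem}\label{thmalt}
Under the assumptions of this section, as $n\to\infty$:
\begin{enumerate}
\item[a)] $U_{n,a}/n\fsk\Gamma_a$.
\item[b)] $\sqrt n\,(U_{n,a}/n-\Gamma_a)\vertk\mathrm{N}(0,\sigma_a^2)$, where, with $K^*(s,t)=\E[h^*(X,s)h^*(X,t)]$,
\[
\sigma_a^2=4\iint K^*(s,t)z(s)z(t)w_a(s)w_a(t)\,\dd s\,\dd t.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
a) By the strong law, $\varepsilon_n\fsk0$. If $\varepsilon_n\le1$, the mean value theorem and regularity of $g$ give $\|g(Y_{n,j},\cdot)-g(X_j,\cdot)\|_\HH\le C\varepsilon_n(1+\|X_j\|^3)$. Hence $S_n/\sqrt n$ has the same almost sure limit in $\HH$ as $n^{-1}\sum_jg(X_j,\cdot)$, namely $z$. Now use \eqref{norm}.

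b) The function $h^*$ is regular, and $\E h^*(X,t)=0$. From $\nabla_xh^*=\nabla_xg-m_g-\frac12(M_g+M_g^\top)x$ we get $m_{h^*}=0$ and $M_{h^*}=\frac12(M_g-M_g^\top)$. The latter matrix is skew-symmetric, so that $\tr(B_nM_{h^*})=0$. By \eqref{exact}, \eqref{hstar} and Lemma \ref{lemtaylor},
\[
V_n:=S_n-\sqrt n\,z=\frac1{\sqrt n}\sum_{j=1}^nh^*(Y_{n,j},\cdot)=\frac1{\sqrt n}\sum_{j=1}^nh^*(X_j,\cdot)+o_\PP(1).
\]
Consequently $V_n\vertk V$, where $V$ is centered Gaussian with kernel $K^*$, and
\[
\sqrt n\Big(\frac{U_{n,a}}n-\Gamma_a\Big)=2\langle V_n,z\rangle_\HH+\frac1{\sqrt n}\|V_n\|_\HH^2\vertk2\langle V,z\rangle_\HH.
\]
The limit is centered normal with variance $\sigma_a^2$.
\end{proof}

The decomposition in the last display is the one used in \cite{BEH:2017,DEH:double}.

\section{Conclusions and outlook}\label{secconcl}
The limit null distribution of $U_{n,a}$ rests on two facts about quadratic polynomials: the exact identity \eqref{exact} and the orthogonality \eqref{orth}. The proof also explains the form of $K$. Its first line is the kernel one would obtain with known parameters, and its second line removes the part of $g$ that is carried by the first two moments.

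Under $H_0$, the averages in the proof of Lemma \ref{lemtaylor} with $f=h$ have centered square integrable summands, so the remainder in \eqref{key} is in fact $O_\PP(n^{-1/2})$. Furthermore, all arguments remain valid if $w_a$ is replaced with any positive even weight function $w$ such that $\int(1+\|t\|^8)w(t)\,\dd t<\infty$. Since Step 2 uses only regularity and \eqref{orth}, the same approach is available for other tests with regular summands, such as those of \cite{DEH:osc,HW:1997}. For these, only the projection and the two expectations in Step 3 have to be recalculated.

\end{document}
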